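# The Exact Price of Assuming Independent Noises in Leader-Follower Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal controller of Luo, Wang and Qi for a leader-follower networked system (LFNS) assumes independent agent noises. This paper determines how much that controller, and its extension to $N$ agents, can lose when each agent's noise is Gaussian and white but the dependence between agents is unknown. The setting is discounted linear quadratic (LQ) control with state feedback along a partial order. The *price of independence* is the worst-case cost of the controller divided by the least worst-case cost of any decentralized strategy, linear or not. Firstly, suppose that the new noise of a leader is uncorrelated with the past noise of its followers. Then the supremum of the price over all plants is given by a semidefinite program that depends only on the order. It equals $4/3$ for a pair. With one leader and $m$ followers it equals $1+m/3$ for $m\le9$ and $(1+\sqrt m)^2/4$ for $m\ge9$. For a chain it is the squared norm of triangular truncation, asymptotically $(\ln N)^2/\pi^2$. Secondly, under arbitrary dependence, the supremum over plants and discount factors is $(1+\sqrt N)^2/4$ for every order. Finally, $4/3$ is attained by two autonomous underwater vehicles (AUVs) keeping formation with suitable weights.

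## I. Introduction

Optimal decentralized LQ strategies can be nonlinear [1], but linear strategies suffice for Gaussian problems with partially nested information [2], [3]. Explicit state-feedback solutions are known for two players [4], for partial orders [5], and for graphs with delays [6]. Systems with one major agent and several minor agents are treated in [7]. Recently, Luo, Wang and Qi [8] studied the discounted problem for an LFNS, expressed its solution through a recursive estimator and two Riccati equations, and applied it to a pair of AUVs.

This paper concerns the independence of the agents' noises, which [8] introduces as involving no loss of generality. Independence is the reason why the leader's estimate of the follower needs no measurement update. It is a real restriction for vehicles in the same water, which may meet one disturbance together or one after the other. Moreover, each vehicle's noise can be identified separately, whereas the dependence changes with the formation and the current. We therefore ask by what factor the controller of [8] can be improved when only the individual noise laws are known.

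Several lines of work are related. Problems with a *known* correlation are considered in [9]. Correlated noise is listed as a limitation in [6, Sec. VI], and it can raise the order of the optimal controller quadratically [10]. Distributionally robust LQ control protects against a ball of laws around a nominal one [11].

The closest work is that of Agrawal, Ding, Saberi and Ye [12], [13], who introduced the ratio studied here for static stochastic optimization and called it the price of correlations. They bound it by the correlation gap, which compares the costs of one decision under the worst law and under the product law. For $N$ agents with quadratic cost, that argument gives the factor $N$, and the gap can equal $N$. We know of no better earlier bound for decentralized LQ control.

The contribution of this paper is the exact value of the largest price, for Gaussian white marginals and every partial order. We call the dependence *downstream* if the new noise of a leader is uncorrelated with the past noise of its followers. This includes dependence between simultaneous noises only. The main cases are as follows.

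| Information structure | Simultaneous or downstream dependence | Arbitrary dependence |
|---|---|---|
| The pair of [8] | $4/3$ | $(3+2\sqrt2)/4$ |
| One leader, $m\le 9$ followers | $1+m/3$ | $(1+\sqrt{m+1})^2/4$ |
| One leader, $m\ge 9$ followers | $(1+\sqrt m)^2/4$ | $(1+\sqrt{m+1})^2/4$ |
| Chain of $N$ agents | $\tau_N^2\sim(\ln N)^2/\pi^2$ | $(1+\sqrt N)^2/4$ |

Here $\tau_N$ is the norm of triangular truncation on $N\times N$ matrices. Each entry is a supremum over plants of all dimensions. The middle column holds for each fixed discount factor. In the last column the supremum is also over the discount factor.

The upper bounds compare the controller under a given joint law with an arbitrary strategy under a *partly* decorrelated law. The amount of decorrelation depends only on the order. In the matching examples, the controller is beaten by applying no input at all.

Section II formulates the problem. Section III defines and evaluates a constant attached to the order. Sections IV and V prove the upper and lower bounds. Section VI treats the AUV system, and Section VII concludes.

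**Notation:** $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm. Hilbert spaces are real, and projections are orthogonal. For projections, $E\le E'$ means that the range of $E$ lies in that of $E'$. The matrix $\operatorname{triu}(M)$ keeps the entries $M_{ij}$ with $i\le j$ and sets the others to zero.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $\preceq$ be a partial order on the agents $0,\dots,N-1$. We read $j\prec i$ as "$j$ leads $i$", and number the agents so that $j\prec i$ implies $j<i$. Consider the LFNS

$$x_i(k+1)=\sum_{j\preceq i}\big[A_{ij}x_j(k)+B_{ij}u_j(k)\big]+w_i(k),\tag{1}$$

with information sets

$$\mathcal S_i(k)=\{x_j(0),\dots,x_j(k),\,u_j(0),\dots,u_j(k-1):\ j\preceq i\}.$$

The model of [8] is the case $N=2$, $0\prec1$. We write $X,U,A,B$ for the stacked vectors and matrices.

For each fixed $i$, the vectors $x_i(0),w_i(0),w_i(1),\dots$ are independent, centered and Gaussian. Write

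$$x_i(0)=G_i^0\varepsilon_i(0),\qquad w_i(k)=G_i\varepsilon_i(k+1),$$

where $G_i^0,G_i$ have full column rank and the entries $\varepsilon_{ia}(t)$ of the process $\varepsilon_i$ are independent standard normal variables. If a covariance is zero, the corresponding $\varepsilon_i(t)$ is absent.

**Definition 1.** A *coupling* is a joint law $\mathsf P$ of $\varepsilon_0,\dots,\varepsilon_{N-1}$ with these marginal laws. It need not be Gaussian. We use three classes $\Pi_{\rm s}\subset\Pi_{\rm d}\subset\Pi_{\rm a}$.

- $\Pi_{\rm s}$ (simultaneous): the vectors $(\varepsilon_0(t),\dots,\varepsilon_{N-1}(t))$, $t\ge0$, are independent.
- $\Pi_{\rm d}$ (downstream): $\mathbb E[\varepsilon_j(t)\varepsilon_l^\top(s)]=0$ whenever $j\prec l$ and $s<t$.
- $\Pi_{\rm a}$ (arbitrary): all couplings.

A *strategy* $g$ makes each $u_i(k)$ a Borel function of $\mathcal S_i(k)$. By induction on $k$ in (1), this is equivalent to making $u_i(k)$ a Borel function of $\{\varepsilon_j(t):j\preceq i,\ t\le k\}$. The equivalence does not involve the coupling. For $0<\gamma<1$, the cost is

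$$J(g,\mathsf P)=\mathbb E_{\mathsf P}\sum_{k=0}^\infty\gamma^k\big[X^\top(k)QX(k)+U^\top(k)RU(k)\big].\tag{2}$$

**Assumption 1.** $Q\ge0$, $R>0$, and every pair $(\sqrt\gamma A_{ii},B_{ii})$ is stabilizable.

A *plant* is a choice of dimensions and of $A,B,Q,R,G_i^0,G_i$ satisfying Assumption 1.

We next recall the optimal strategy for independent noises [4]–[6], [8]. Let $A^j,B^j,Q^j,R^j$ be the submatrices indexed by $\{i:i\succeq j\}$. By triangularity, $(\sqrt\gamma A^j,B^j)$ is stabilizable. The deterministic discounted LQ problem with these data, without terminal constraint, is therefore solved by the feedback $-H^j$ obtained from the minimal positive semidefinite Riccati solution. Let $\iota_j$ insert a vector into block $j$. The *nominal strategy* $g^\circ$ is

$$\begin{aligned}\zeta^j(k+1)&=(A^j-B^jH^j)\zeta^j(k)+\iota_jw_j(k),\qquad\zeta^j(0)=\iota_jx_j(0),\\ U(k)&=-\sum_jH^j\zeta^j(k),\end{aligned}\tag{3}$$

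where each term of the sum is padded with zeros. For the pair, this is the controller of [8, Theorem 3], with $\zeta^0=\hat X$, $\zeta^1=\tilde x_1$, $H^0=H$ and $H^1=\Omega$.

**Definition 2.** For a class $\Pi$, the *price of independence* of a plant is

$$\operatorname{Price}(\Pi)=\frac{\sup_{\mathsf P\in\Pi}J(g^\circ,\mathsf P)}{\inf_g\sup_{\mathsf P\in\Pi}J(g,\mathsf P)},$$

whenever the denominator is positive.

**Problem 1.** For each order and each of the three classes, find the supremum of the price over all plants.

**Remark 1.** The competing strategy does not know the coupling either. Against a strategy that knows it, no finite bound holds; see Remark 5.

### B. Linear Strategies and Their Responses

The first lemma is the classical reduction to linear strategies [2], [3]. We include a proof for the infinite horizon.

**Lemma 1.** If $\mathsf P$ is Gaussian and $J(g,\mathsf P)<\infty$, some linear strategy $g'$ satisfies $J(g',\mathsf P)\le J(g,\mathsf P)$.

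*Proof.* Since $R>0$, all inputs are square integrable. Let $\mathcal L$ be the closed linear span of all noise entries, and let $\mathcal L_{ik}$ be the span of those known to agent $i$ at time $k$. Define $u_i'(k)$ by projecting each entry of $u_i(k)$ onto $\mathcal L_{ik}$.

An element of $\mathcal L$ orthogonal to $\mathcal L_{ik}$ is centered and independent of $u_i(k)$. Hence $u_i'(k)$ is also the projection of $u_i(k)$ onto $\mathcal L$. That projection fixes the noises and commutes with (1), so the new states are the projections of the old states. No term of (2) increases. ∎

Call the sequence $\gamma^{k/2}(Q^{1/2}X(k),R^{1/2}U(k))$, $k\ge0$, the *output*, and let $\mathcal H$ be the space of square-summable sequences of this dimension. Under a linear strategy, the output is

$$\sum_jY_j,\qquad Y_j=\sum_{t,a}\phi_{jta}\,\varepsilon_{ja}(t),\tag{4}$$

where the deterministic impulse response $\phi_{jta}$ vanishes before time $t$. Under every coupling,

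$$\mathbb E\|Y_j\|^2=\sum_{t,a}\|\phi_{jta}\|^2.$$

If these sums are finite, the series in (4) converge in $L^2(\mathsf P;\mathcal H)$ and $J(g,\mathsf P)=\|\sum_jY_j\|_{\mathsf P}^2$. The subscript $\mathsf P$ refers to the norm and inner product of that space.

Let $\phi^\circ_{jta}$ and $Y_j^\circ$ belong to the nominal strategy. Their sums are finite because $\|\phi^\circ_{jta}\|^2=O(\gamma^t)$.

Let $V_{jt}\subset\mathcal H$ be the linear space of square-summable outputs produced from zero initial state, without noise, by inputs $u_i(k)$ that vanish unless $i\succeq j$ and $k\ge t$. Then

$$V_{ls}\subset V_{jt}\qquad\text{if }j\preceq l\text{ and }t\le s.\tag{5}$$

**Lemma 2.** The response $\phi^\circ_{jta}$ is orthogonal to $V_{jt}$. For every linear strategy with $\phi_{jta}\in\mathcal H$, we have $\phi_{jta}-\phi^\circ_{jta}\in V_{jt}$.

*Proof.* Only the inputs $u_i(k)$ with $i\succeq j$ and $k\ge t$ may respond to $\varepsilon_{ja}(t)$. Thus the attainable square-summable responses form the affine space $\phi^\circ_{jta}+V_{jt}$. Along these responses, the states outside $\{i:i\succeq j\}$ stay zero. By the optimality of $H^j$, the element $\phi^\circ_{jta}$ has least norm in this affine space. ∎

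Let $K>0$ be an $N\times N$ matrix with unit diagonal. For a coupling $\mathsf P$, define $K\circ\mathsf P$ as the centered Gaussian law with

$$\mathbb E_{K\circ\mathsf P}[\varepsilon_j(t)\varepsilon_l^\top(s)]=K_{jl}\,\mathbb E_{\mathsf P}[\varepsilon_j(t)\varepsilon_l^\top(s)].\tag{6}$$

**Lemma 3.** The law $K\circ\mathsf P$ is a coupling, and it belongs to each class of Definition 1 that contains $\mathsf P$. If $g$ is linear and $J(g,K\circ\mathsf P)<\infty$, then every $Y_j$ lies in $L^2(\mathsf P;\mathcal H)$ and

$$J(g,K\circ\mathsf P)=\sum_{j,l}K_{jl}\langle Y_j,Y_l\rangle_{\mathsf P}.\tag{7}$$

*Proof.* The Schur product theorem shows that (6) is a covariance. The marginal laws are preserved because $K_{jj}=1$. Zero covariances are preserved too, and uncorrelated jointly Gaussian vectors are independent. This proves the first assertion.

Let $Y_j^{(T)}$ be $Y_j$ restricted to times $k\le T$. It involves finitely many noise entries. By (6), the cost up to time $T$ equals

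$$\sum_{j,l}K_{jl}\langle Y_j^{(T)},Y_l^{(T)}\rangle_{\mathsf P}\ \ge\ \lambda_{\min}(K)\sum_j\|Y_j^{(T)}\|_{\mathsf P}^2.$$

Letting $T\to\infty$ gives square integrability, and then (7). ∎

## III. A Constant of the Information Structure

In this section, we define the constant that will solve Problem 1 and compute it for the main orders.

**Definition 3.** Projections $E_0,\dots,E_{N-1}$ on a Hilbert space form a *monotone family* if $j\preceq l$ implies $E_j\le E_l$. Put

$$\vartheta(\preceq)=\sup\Big\|\sum_jE_jy_j\Big\|^2,\tag{8}$$

where the supremum is over all Hilbert spaces, monotone families, and pairwise orthogonal vectors $y_j$ with $\sum_j\|y_j\|^2=1$.

Clearly $1\le\vartheta(\preceq)\le N$.

**Lemma 4.** The supremum (8) is attained in $\mathbb R^{2N+1}$. Moreover, $\sqrt{\vartheta(\preceq)}$ is the value of the following semidefinite program in the Gram matrix of the vectors $z,z_j,y_j$:

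$$\begin{aligned}\text{maximize}\quad&\sum_j\langle z_j,y_j\rangle\\ \text{subject to}\quad&\|z\|^2=1,\qquad\langle z_j,z-z_l\rangle=0\quad(j\preceq l),\\ &\sum_j\|y_j\|^2=1,\qquad\langle y_j,y_l\rangle=0\quad(j\ne l).\end{aligned}\tag{9}$$

*Proof.* Given a configuration in (8) and a unit vector $z$, put $z_j=E_jz$. This is feasible in (9), with objective $\langle z,\sum_jE_jy_j\rangle$. These $2N+1$ vectors can be copied isometrically into $\mathbb R^{2N+1}$.

Conversely, given a feasible point of (9), let $E_l$ project onto the span of $\{z_j:j\preceq l\}$. This family is monotone, and the constraints give $E_lz=z_l$. The objective is again $\langle z,\sum_jE_jy_j\rangle$, so the values agree. Since $\|z_j\|\le1$, the feasible set is compact. ∎

The next lemma removes the orthogonality of the $y_j$. Its proof follows the separation method used for factorization theorems in operator theory; compare the factorization of Schur multipliers in [14].

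**Lemma 5.** There is a matrix $K>0$ with unit diagonal, depending only on $\preceq$, such that

$$\Big\|\sum_jE_jy_j\Big\|^2\le\vartheta(\preceq)\sum_{j,l}K_{jl}\langle y_j,y_l\rangle\tag{10}$$

for every monotone family and all vectors $y_j$.

*Proof.* For $\Gamma\ge0$, let $\varphi(\Gamma)$ be the supremum of the left side of (10) over all configurations with Gram matrix $(\langle y_j,y_l\rangle)=\Gamma$. Then $0\le\varphi(\Gamma)\le N\operatorname{Tr}\Gamma$.

The direct sum of two configurations adds their Gram matrices and their values. Scaling the vectors multiplies both by the same factor. Hence $\varphi$ is concave.

Write $\vartheta=\vartheta(\preceq)$. Minimize the convex function $\vartheta\operatorname{Tr}\Gamma-\varphi(\Gamma)$ over $\Gamma\ge0$, subject to $\Gamma_{jl}=0$ for $j\ne l$. By (8), the minimum is zero. The constraints are affine, and the feasible point $I$ is interior to the domain. A Lagrange multiplier therefore exists [15, Theorem 28.2]. That is, some symmetric $\Lambda$ with zero diagonal satisfies

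$$\varphi(\Gamma)\le\vartheta\operatorname{Tr}\Gamma+\operatorname{Tr}(\Lambda\Gamma)\qquad\text{for all }\Gamma\ge0.$$

Thus (10) holds with $K=I+\Lambda/\vartheta$.

To see that $K>0$, take $0\ne y\in\mathbb R^N$ and let $j$ be the largest index with $y_j\ne0$. On the space $\mathbb R$, put $E_l=1$ for $l\succeq j$ and $E_l=0$ otherwise. Then (10) gives $\vartheta\,y^\top Ky\ge y_j^2>0$. ∎

**Lemma 6.** For fixed vectors $v_j$, the maximum over unconstrained projections is

$$\max_{E_j}\Big\|\sum_jE_jv_j\Big\|=\frac12\Big(\Big\|\sum_jv_j\Big\|+\sum_j\|v_j\|\Big).$$

*Proof.* The upper bound follows from $E_j=\frac12[I+(2E_j-I)]$, since $2E_j-I$ is an isometry. For equality, choose a unit vector $z$ with $\sum_jv_j=\|\sum_jv_j\|z$, and let $E_j$ project onto the span of $v_j+\|v_j\|z$. Then $E_jv_j=\frac12(v_j+\|v_j\|z)$. ∎

Define $\tau_N=\max\{\|\operatorname{triu}(M)\|:M\in\mathbb R^{N\times N},\ \|M\|\le1\}$. Complex matrices give the same value: absorb the phases of the two test vectors into $M$ and take its real part.

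The logarithmic growth of $\tau_N$ goes back to [16], and its leading constant to [17]. Mathias [18, Corollary 3.5] proved

$$\frac{N+1}{2N}\,c_N\le\tau_N\le\frac{c_N+1}{2},\qquad c_N=\frac1N\sum_{j=1}^N\csc\frac{(2j-1)\pi}{2N}.$$

In particular, $\tau_N=\pi^{-1}\ln N+O(1)$.

**Theorem 1.** The constant $\vartheta(\preceq)$ has the following values.

1. For the *trivial order*, in which no two agents are comparable, it equals $\vartheta_N^*:=(1+\sqrt N)^2/4$.
2. For a chain of $N$ agents, it equals $\tau_N^2$.
3. For one leader with $m\ge1$ mutually incomparable followers, it equals $1+m/3$ if $m\le9$, and $(1+\sqrt m)^2/4$ if $m\ge9$.
4. If the largest set of mutually incomparable agents has size $\omega$, then $(1+\sqrt\omega)^2/4\le\vartheta(\preceq)\le\omega\,\tau_N^2$.

*Proof.* 1) For the vectors in (8), $\|\sum_jy_j\|=1$ and $\sum_j\|y_j\|\le\sqrt N$, with equality for equal norms. Apply Lemma 6.

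2) Let $z$ be a unit vector and put $E_{-1}=0$. Write $(E_i-E_{i-1})z=\alpha_ie_i$ and $y_j=\beta_jf_j$, where $\alpha_i,\beta_j$ are the norms and $e_i,f_j$ are unit or zero vectors. Each of the families $(e_i)$ and $(f_j)$ is orthogonal, so the matrix $M_{ij}=\langle e_i,f_j\rangle$ has norm at most one. Since $\|\alpha\|\le1$ and $\|\beta\|=1$,

$$\Big\langle z,\sum_jE_jy_j\Big\rangle=\alpha^\top\operatorname{triu}(M)\beta\le\tau_N.$$

Conversely, the maximum defining $\tau_N$ is attained at an extreme point of the unit ball, hence at an orthogonal matrix $M$. Choose a unit vector $\beta$ with $\|\operatorname{triu}(M)\beta\|=\tau_N$. Let $y_j$ be $\beta_j$ times column $j$ of $M$, and let $E_j$ project onto coordinates $0,\dots,j$. Then $\sum_jE_jy_j=\operatorname{triu}(M)\beta$.

3) *Upper bound.* Let $\theta$ be the asserted value, and set

$$(\mu,r)=\Big(\frac{4m}{m+3},\frac{9-m}{4(m+3)}\Big)\quad(m\le9),\qquad(\mu,r)=(\sqrt m,0)\quad(m\ge9).$$

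With $h=(1+\mu)^2/(4\mu)$, these numbers satisfy

$$\theta r^2+\frac{(1+\mu)(1+m/\mu)}4=\theta,\qquad\frac1\theta+\frac{(1-r)^2}{h}\le1.\tag{11}$$

For $m\le9$, substitute $m=3\mu/(4-\mu)$, $\theta=4/(4-\mu)$ and $r=(3-\mu)/4$; both relations are then equalities. For $m\ge9$, the first is immediate, and the second reads $4/(1+\sqrt m)\le1$.

For vectors $v=(v_0,\dots,v_m)$, write $\bar v=\sum_{j\ge1}v_j$ and define

$$q(v)=\theta\|v_0+r\bar v\|^2+\frac{1+\mu}{4}\|\bar v\|^2+\frac{(1+1/\mu)m}{4}\sum_{j\ge1}\|v_j\|^2.$$

The Cauchy–Schwarz inequality and the second relation in (11) give

$$q(v)\ge\theta\|v_0+r\bar v\|^2+h\|\bar v\|^2\ge\|v_0+\bar v\|^2.\tag{12}$$

Dropping the first term of $q$ and applying Cauchy–Schwarz again gives

$$q(v)\ge\frac14\Big(\|\bar v\|+\sum_{j\ge1}\|v_j\|\Big)^2.\tag{13}$$

Since $E_0\le E_j$, each $E_j-E_0$ is a projection, and

$$\sum_jE_jy_j=\sum_jE_0y_j+\sum_{j\ge1}(E_j-E_0)(I-E_0)y_j.$$

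The two sums on the right are orthogonal. Bound the first by (12), and the second by Lemma 6 and (13). This yields

$$\Big\|\sum_jE_jy_j\Big\|^2\le q(E_0y)+q((I-E_0)y)=q(y).$$

For orthogonal $y_j$, the first relation in (11) gives $q(y)=\theta\sum_j\|y_j\|^2$.

*Lower bound.* For $m\ge9$, take $E_0=0$ and $y_0=0$, and apply part 1 to the followers.

For $m\le9$, put $c=9-m$. Choose $v_1,\dots,v_m$ with $\|v_j\|^2=16m$ and $\langle v_j,v_l\rangle=-c$ for $j\ne l$. Such vectors exist because every eigenvalue of this Gram matrix is $16m+c$ or $(m+3)^2$. They satisfy

$$\langle\bar v,v_j\rangle=(m+3)^2,\qquad\|\bar v\|^2=m(m+3)^2.$$

Take a unit vector $e$ orthogonal to all $v_j$, and set

$$y_0=\frac{\sqrt c\,(m+3)}4\,e-r\bar v,\qquad y_j=\sqrt c\,e+v_j\quad(j\ge1).$$

These vectors are pairwise orthogonal. Also $\|y_0\|^2=c(15m+9)/16$ and $\|y_j\|^2=15m+9$, so

$$\sum_j\|y_j\|^2=\frac{9(5m+3)^2}{16}.$$

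Let $E_0$ project onto $e$. For $j\ge1$, let $E_j$ be $E_0$ plus the optimal projection of Lemma 6 within the span of the $v_j$. Then

$$\Big\|\sum_jE_jy_j\Big\|^2=\frac{c(5m+3)^2}{16}+\frac{m(5m+3)^2}{4}=\frac{(9+3m)(5m+3)^2}{16}.$$

The ratio of the last two displays is $1+m/3$.

4) Use an optimal configuration from part 1 on $\omega$ incomparable agents. For every other agent put $y_j=0$, with $E_j=I$ if $j$ follows one of the chosen agents and $E_j=0$ otherwise. This family is monotone, which proves the lower bound.

By Dilworth's theorem [19], the agents can be partitioned into $\omega$ chains. Apply part 2 to each chain, noting that $\tau_N$ is nondecreasing. The triangle and Cauchy–Schwarz inequalities give the upper bound. ∎

## IV. Performance Guarantee Under Unknown Dependence

We now show that the nominal responses are monotone projections of the responses of any linear competitor. Lemma 5 then bounds the price.

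**Theorem 2.** Under Assumption 1, the following statements hold.

1. Let $K$ be given by Lemma 5. For every $\mathsf P\in\Pi_{\rm d}$ and every strategy $g$,
$$J(g^\circ,\mathsf P)\le\vartheta(\preceq)\,J(g,K\circ\mathsf P).$$
2. Let $K^*$ be given by Lemma 5 for the trivial order. For every $\mathsf P\in\Pi_{\rm a}$ and every strategy $g$,
$$J(g^\circ,\mathsf P)\le\vartheta_N^*\,J(g,K^*\circ\mathsf P).$$

Consequently, $\operatorname{Price}(\Pi_{\rm s})$ and $\operatorname{Price}(\Pi_{\rm d})$ are at most $\vartheta(\preceq)$, and $\operatorname{Price}(\Pi_{\rm a})\le\vartheta_N^*$.

*Proof.* 1) We may assume that the right side is finite. Since $K\circ\mathsf P$ is Gaussian, Lemma 1 allows us to assume that $g$ is linear. By Lemma 3, its responses $Y_j$ lie in $L^2(\mathsf P;\mathcal H)$. In this space, define

$$\mathcal W_j=\overline{\operatorname{span}}\,\{v\,\varepsilon_{lb}(s):\ l\succeq j,\ s\ge0,\ v\in V_{ls},\ b\text{ arbitrary}\}.\tag{14}$$

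Lemma 2 gives $Y_j-Y_j^\circ\in\mathcal W_j$.

We claim that $Y_j^\circ$ is orthogonal to $\mathcal W_j$. For a term of $Y_j^\circ$ and a generator in (14),

$$\big\langle\phi^\circ_{jta}\varepsilon_{ja}(t),\,v\varepsilon_{lb}(s)\big\rangle_{\mathsf P}=\langle\phi^\circ_{jta},v\rangle\;\mathbb E_{\mathsf P}[\varepsilon_{ja}(t)\varepsilon_{lb}(s)].$$

If $s\ge t$, the first factor vanishes by (5) and Lemma 2. If $s<t$, the second factor vanishes, by whiteness when $l=j$ and by the downstream condition when $l\succ j$. This proves the claim.

Let $E_j$ project onto $\mathcal W_j^\perp$. We have shown that $Y_j^\circ=E_jY_j$. The family is monotone because $j\preceq l$ implies $\mathcal W_l\subset\mathcal W_j$. By (10) and (7),

$$J(g^\circ,\mathsf P)=\Big\|\sum_jE_jY_j\Big\|_{\mathsf P}^2\le\vartheta(\preceq)\sum_{j,l}K_{jl}\langle Y_j,Y_l\rangle_{\mathsf P}=\vartheta(\preceq)J(g,K\circ\mathsf P).$$

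2) Repeat the argument with $K^*$, keeping only $l=j$ in (14). Orthogonality now requires no condition on the coupling. Every family of projections is monotone for the trivial order, so Lemma 5 applies with constant $\vartheta_N^*$.

Finally, the operation (6) preserves each class by Lemma 3. Taking the supremum over $\mathsf P$ and the infimum over $g$ bounds the prices. ∎

**Remark 2.** The same proof applies to the finite-horizon controller of [8, Theorem 2], with the weighted terminal state included in the output.

Nonzero initial means, as allowed in [8], cause no difficulty either. The cost of any strategy is the cost of its mean trajectory plus that of its centered part. The nominal mean trajectory is then the centralized optimum, and both constants are at least one.

## V. Sharpness of the Guarantee

The following theorem solves Problem 1.

**Theorem 3.** Fix a partial order on $N$ agents and $\gamma\in(0,1)$. With suprema taken over all plants,

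$$\sup\operatorname{Price}(\Pi_{\rm s})=\sup\operatorname{Price}(\Pi_{\rm d})=\vartheta(\preceq),\tag{15}$$

$$\gamma^{N-1}\vartheta_N^*\le\sup\operatorname{Price}(\Pi_{\rm a})\le\vartheta_N^*.\tag{16}$$

In particular, the supremum of $\operatorname{Price}(\Pi_{\rm a})$ over plants and discount factors is $(1+\sqrt N)^2/4$. These statements remain true when restricted to plants with decoupled dynamics, nilpotent $A$, $Q>0$, and a nominal closed loop with finite impulse response.

*Proof.* Theorem 2 gives the upper bounds. We prove both lower bounds with one construction, using the following data.

- *Case 1, for (15):* $(E_j,y_j)$ attains (8) for $\preceq$, $\theta=\vartheta(\preceq)$, and $d_j=1$.
- *Case 2, for (16):* $(E_j,y_j)$ attains (8) for the trivial order, $\theta=\vartheta_N^*$, and $d_j=j+1$.

By Lemma 4, the configurations can be taken in $\mathbb R^{2N+1}$. Put $D=\max_jd_j$. In both cases, the information structure of the plant is the given order $\preceq$.

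*The plant.* Agent $j$ has a scalar state $\xi_j(k)=\varepsilon_j(k)$ and a delay line, initially zero:

$$\begin{aligned}v_{j,1}(k+1)&=y_j\xi_j(k)+(I-E_j)u_j(k),\\ v_{j,n+1}(k+1)&=v_{j,n}(k),\qquad1\le n<d_j.\end{aligned}$$

For $\delta>0$, the stage cost is $\|b(k)\|^2+\delta\|X(k)\|^2+\delta\|U(k)\|^2$, where

$$b(k)=\sum_jv_{j,d_j}(k)=\sum_{j:\,d_j\le k}\big[y_j\varepsilon_j(k-d_j)+(I-E_j)u_j(k-d_j)\big].\tag{17}$$

The dynamics are decoupled and nilpotent, and $Q,R>0$.

Give $\xi_j(k)$ and $u_j(k)$ the label $k+d_j$, and give $v_{j,n}(k)$ the label $k+d_j-n$. The dynamics link only equal labels, and the cost is a sum over labels. The optimal response to $\varepsilon_j(t)$ therefore involves only the label $t+d_j$. Thus the nominal closed loop has finite impulse response.

*The zero strategy.* Put $\kappa=N^2(N+2)\delta$. Under zero input, the orthogonality of the $y_j$ gives $\mathbb E\|b(k)\|^2\le1$ for every coupling. Also $b(0)=0$ and $\mathbb E\|X(k)\|^2\le N(N+1)$. Hence

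$$\sup_{\mathsf P\in\Pi_{\rm a}}J(0,\mathsf P)\le\frac{\gamma+\kappa}{1-\gamma}.\tag{18}$$

*The nominal strategy.* Write $\|b\|_\gamma^2=\sum_k\gamma^k\|b(k)\|^2$. Consider a unit impulse in $\varepsilon_j(t)$. By (17), every admissible response satisfies

$$b(t+d_j)\in y_j+\ker E_j=E_jy_j+\ker E_j.\tag{19}$$

In Case 1, this holds because the range of $I-E_i$ lies in $\ker E_j$ for $i\succeq j$. In Case 2, every $i\succ j$ has $d_i>d_j$, so its response arrives after time $t+d_j$.

Let $b^*_{jt}$ be the sequence equal to $E_jy_j$ at time $t+d_j$ and zero elsewhere. The single input $u_j(t)=-y_j$ produces this sequence at total cost at most $\|b^*_{jt}\|_\gamma^2+(N+2)\delta\gamma^t$. The nominal response costs no more. By (19) and Pythagoras, its component $b^\circ_{jt}$ satisfies

$$\|b^\circ_{jt}-b^*_{jt}\|_\gamma^2=\|b^\circ_{jt}\|_\gamma^2-\|b^*_{jt}\|_\gamma^2\le(N+2)\delta\gamma^t.$$

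Let $b^\circ$ be the process (17) under $g^\circ$, and put

$$b^*(k)=\sum_{j:\,d_j\le k}E_jy_j\,\varepsilon_j(k-d_j).$$

Sum the preceding bound over $t$ using whiteness, and then over $j$ using the triangle inequality. Under every coupling,

$$\mathbb E\|b^\circ-b^*\|_\gamma^2\le\frac{\kappa}{1-\gamma}.\tag{20}$$

*The coupling.* Take independent standard normal variables $\eta(k)$ and set $\varepsilon_j(t)=\eta(t+d_j)$. This is a coupling, and in Case 1 it belongs to $\Pi_{\rm s}$. For $k\ge D$ we have $b^*(k)=\eta(k)\sum_jE_jy_j$, so

$$\mathbb E\|b^*\|_\gamma^2\ge\frac{\gamma^D\theta}{1-\gamma}.$$

Combine this with (18) and (20). For $\kappa<\gamma^D\theta$ and every class $\Pi$ containing this coupling,

$$\operatorname{Price}(\Pi)\ge\frac{\big(\sqrt{\gamma^D\theta}-\sqrt\kappa\big)^2}{\gamma+\kappa}.\tag{21}$$

As $\delta\to0$, the right side tends to $\gamma^{D-1}\theta$. Since $D=1$ in Case 1 and $D=N$ in Case 2, both lower bounds follow. ∎

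**Remark 3.** For the pair, the examples can also meet the conditions of [8, Theorem 3]. Observability holds because $Q\ge\delta I$. Comparison with zero input bounds both Riccati matrices uniformly in $\gamma$, since $A$ is nilpotent. For each $\delta$, the two matrix inequalities of that theorem therefore hold when $\gamma$ is close to one. By (21), the constants $4/3$ and $(3+2\sqrt2)/4$ remain sharp under those conditions when $\gamma$ may vary.

**Remark 4.** The direction in which a disturbance travels changes the order of the loss. In a long chain, downstream dependence gives a price of order at most $(\ln N)^2$. In Case 2 the disturbance reaches the last follower first, and the price can be about $N/4$ for $\gamma$ close to one.

## VI. Application to a Leader-Follower AUV System

The constant $4/3$ is also attained with the AUV error model of [8, Sec. VI]. We use the sampling period $T=1$ and the discount factor $\gamma=0.92$ of that paper. Let the disturbances enter with the thrust:

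$$z_i(k+1)=A_zz_i(k)+B_zu_i(k)+w_i(k),\qquad w_i(k)=B_z\varepsilon_i(k+1),\qquad z_i(0)=0,$$

$$A_z=\begin{bmatrix}I_3&I_3\\0&I_3\end{bmatrix},\qquad B_z=\begin{bmatrix}0\\I_3\end{bmatrix},\qquad i=0,1.$$

For formation keeping, take the stage cost

$$\|z_0-z_1\|^2+r_0\|u_0\|^2+r_1\|u_1\|^2.\tag{22}$$

Let $g^\sharp$ use the nominal gains, with the estimator of [8] replaced by

$$\hat z_1(k+1)=A_z\hat z_1(k)+B_z\hat u_1(k)-\tfrac12w_0(k),\qquad\hat z_1(0)=0.\tag{23}$$

As in [8], $(u_0,\hat u_1)$ is the common feedback applied to $(z_0,\hat z_1)$, and $u_1-\hat u_1$ is the private feedback applied to $z_1-\hat z_1$. Both vehicles can compute $w_0(k)$ at time $k+1$, so $g^\sharp$ is admissible.

**Theorem 4.** There are weights $r_0,r_1>0$ for which $\operatorname{Price}(\Pi_{\rm s})=4/3$ and $g^\sharp$ minimizes the worst-case cost over $\Pi_{\rm s}$ among all strategies.

*Proof.* The three axes separate, and the output depends on the states only through $z_0-z_1$. On one axis, start from relative position $0$ and relative velocity $1$. Let $c$ be the optimal output when both vehicles act, and let $f$ be the optimal output when only the follower acts. Put $p=\|c\|^2$ and $s=\|f\|^2$. By Lemma 2, $f-c$ is orthogonal to $c$, so $\langle c,f\rangle=p$.

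We first choose weights with $s=3p$. Without input, the first four stages cost $1+2\gamma+5\gamma^2+10\gamma^3>9$. A bound $s\le9$ would force the first three inputs to zero as $r_1\to\infty$. We can therefore fix $r_1$ with $s>9$.

The leader inputs $-2,1,0,0,\dots$ remove the relative error in two steps. Hence $p\le1+2\gamma+(4+\gamma)r_0<3$ for small $r_0$, and then $s>3p$.

At $r_0=r_1$, the follower can reproduce any relative motion alone with at most twice the input cost, so $s\le2p$. The function $r_0\mapsto p$ is finite and concave on $(0,\infty)$, hence continuous. Some $r_0$ thus gives $s=3p$.

Up to time shift and discounting, the nominal responses to $\varepsilon_0$ and $\varepsilon_1$ are $c$ and $-f$. Put $\beta=3\gamma/(1-\gamma)$. Under the simultaneous coupling $\varepsilon_1=-\varepsilon_0$, the nominal cost is

$$\beta\|c+f\|^2=\beta(3p+s)=6\beta p.$$

Under (23), a unit leader disturbance changes the velocity component of $z_0-\hat z_1$ by $3/2$, and that of $z_1-\hat z_1$ by $1/2$. The two responses of $g^\sharp$ are therefore $(3c-f)/2$ and $-f$. They are orthogonal because $s=3p$.

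Responses on different axes are orthogonal as well, and noises at different times are uncorrelated under $\Pi_{\rm s}$. Consequently, for every $\mathsf P\in\Pi_{\rm s}$,

$$J(g^\sharp,\mathsf P)=\beta\Big(\frac{3p+s}{4}+s\Big)=\frac92\,\beta p.$$

By Theorems 1 and 2, every strategy has worst-case cost at least $\frac34\cdot6\beta p=\frac92\beta p$. Thus $g^\sharp$ is minimax. The price is at least $6/(9/2)=4/3$, and Theorem 2 gives equality. ∎

**Remark 5.** Under $\varepsilon_1=\varepsilon_0$, zero input has zero cost, while the nominal cost is $\beta\|c-f\|^2=2\beta p>0$. No multiplicative guarantee can therefore hold against a designer who knows the coupling.

**Remark 6.** The cost (22) does not observe the common motion of the vehicles. Adding $\delta(\|z_0\|^2+\|z_1\|^2)$ restores the observability assumed in [8]. Since $\sqrt\gamma A_z$ is stable, all responses used above have finite discounted state energy. The argument leading to (20) then shows that the price tends to $4/3$ as $\delta\to0$.

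## VII. Conclusion

For discounted state-feedback LFNSs with Gaussian white marginals, we have determined the largest worst-case loss from designing for independent noises. Under simultaneous or downstream dependence it is the constant $\vartheta(\preceq)$, which is computable by semidefinite programming. Under arbitrary dependence, its supremum over plants and discount factors is $(1+\sqrt N)^2/4$. In particular, the worst-case cost of the controller of [8] under simultaneous dependence can be reduced by at most one quarter, and one extra term in its estimator achieves this reduction in an AUV example. The corresponding constants for non-Gaussian marginals and for output feedback are not determined here.
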